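# The Price of Completeness for Local Heap Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-indexed heap invariants of Esen, Rümmer and Weber remove the heap from a program while remaining sound and complete. They turn every non-deterministic choice into input, and pass the whole input and a read counter to an uninterpreted predicate. We prove, without complexity assumptions, that these costs are nearly optimal among *local* encodings. Such encodings may add ghost code and predicates, but do not inspect the expressions in the program's assignments, assumptions and assertions.

We measure an encoding by its *width*, the logarithm of the number of states that its counterexamples need. For every $\varepsilon>0$, we give polynomial-size programs with $b$ non-deterministic bits and $O(\log b)$ bits of stack on which every sound and complete local encoding has width above $(1-\varepsilon)b$. Time-indexed invariants achieve $b+O(\log b)$. We also give deterministic programs with a $b$-bit input and $K$ reads on which a sound and complete local encoding of width $S\le K/4$ needs $\Omega(2^bK/S^2)$ predicate tuples. Time-indexed invariants need $2^bK$. Finally, for programs that check binary constraints on hashed words, we bound the width needed by sound but incomplete local encodings from both sides, in terms of an existential pebble number.

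## 1 Introduction

Verifiers based on Constrained Horn Clauses often remove the heap before they search for a proof. Invariant-based encodings do so by replacing heap accesses with assertions and assumptions over uninterpreted predicates [2, 3, 4]. These predicates describe a few objects at a time, which keeps the clauses small but can turn a safe program into an unsafe one.

Esen, Rümmer and Weber [1] showed how to avoid such false alarms. Their predicate $R(\mathit{in},\mathit{cnt},\mathit{obj})$ records the object returned by the $\mathit{cnt}$-th read on input $\mathit{in}$. The program must be deterministic, so all its choices are first packed into $\mathit{in}$, as a seed or an array. The predicate thus receives a name for the entire execution. It is natural to ask whether a short digest of the choices would be enough, perhaps together with more prophecy variables, more predicates, or the variables in scope.

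The question needs a restriction on the encoder, since an unrestricted one could decide the safety of a finite-state program by itself. We require that it does not inspect the expressions in assignments, assumptions and assertions. The code it inserts may still read all variables, run loops, and use any number of predicates. The encodings $R$ and $\mathit{RW}$ of [1] are *local* in this sense. We show that no local encoding improves on $R$ by much.

Our bounds concern the number of states and tuples, and hence the number of bits in the arguments of the Horn clauses. They do not bound the length of the formulas that a solver must find.

### 1.1 Contributions

1. **The choices cannot be compressed.** On certain programs with $b$ non-deterministic bits and a logarithmic stack, every sound and complete local encoding has width above $(1-\varepsilon)b$. The encoding $R$ has width at most $b+O(\log b)$ (Corollary 4.6).
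2. **The heap invariant cannot be compressed.** On certain deterministic programs with a $b$-bit input and $K$ reads, every sound and complete local encoding of width $S\le K/4$ needs as many tuples as $R$, up to a factor $O(S^2)$ (Theorem 5.3).
3. **Nearly optimal incomplete encodings.** Consider programs that check an unsatisfiable system of binary constraints on random hash values of sufficiently long $w$-bit words. If the system has pebble number $\pi\ge3$, the least width of a sound local encoding that verifies most of them is $\pi w$, up to explicit error terms. A variant of $R$ attains the upper bound (Theorem 6.2).

### 1.2 Organization of the Paper

Section 2 presents the hard programs, and Section 3 defines local encodings and width. Sections 4 and 5 prove the two lower bounds. Section 6 treats incomplete encodings, and Section 7 discusses earlier work. The longer proofs of lemmas are in the appendix.

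## 2 Motivating Example

The program in Listing 1 stores $k$ arbitrary words from $\{1,\dots,q\}$ in a list, where $q=2^w$. It then tests pairs of them against a fixed table $G$. The macro `get(i)` walks from `head` to the $i$-th allocated node and returns its data. The second loop is unrolled.

```
head := null;
repeat k times {
  havoc(x); assume(1 ≤ x ≤ q); head := alloc(Node(x, head))
}
for each {i,j} in C {
  x := get(i); x' := get(j);
  assume({i ↦ x, j ↦ x'} ∈ G)          // the test
}
assert(0)
```
*Listing 1. The program $P[G]$.*

Let $C$ contain all pairs, and let a table $\chi$ give one of $k-1$ colours to each word at each position. If $G$ accepts exactly the differently coloured pairs, the program is safe by the pigeonhole principle. It draws $b=kw$ bits, and its stack has $O(w+\log k)$ bits.

The encoding $R$ first replaces `havoc(x)` by code that extracts `x` from a seed `in`. It numbers addresses with a counter `cnt_alloc` and guesses one address `last_addr`. Allocations and writes at that address update a variable `last`. The statement `n := read(p)` becomes

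```
cnt := cnt + 1;
if p = last_addr then { assert(R(in, cnt, last)); n := last }
                 else { havoc(n); assume(R(in, cnt, n)) }
```

Without the argument `in`, a run could borrow a different word for the same node at each test. For a typical $\chi$, it would then reach `assert(0)`. With `in`, the encoded program is safe, but its states carry all $b$ bits.

We will compare this safe program with unsafe ones whose table accepts just one sequence of words. A sound encoding has a counterexample for each of them. If these counterexamples together use far fewer than $2^b$ states, their pieces can be reassembled into a counterexample for the safe program.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and logarithms have base 2.

### 3.1 Programs and Derivations

We use the language UPLang of [1], extended by a non-deterministic statement `havoc`. It has assignments, conditionals, loops, `assume`, `assert`, and the heap statements `alloc`, `read` and `write`. Variables start with fixed default values, and inputs are obtained by `havoc`. Comparisons evaluate to 0 or 1, so a lookup in a finite table is an expression. Source programs have no uninterpreted predicates. Encoded programs may assume and assert them, but have no heap statements.

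A *configuration* of an encoded program is a location together with a valuation of the variables. A *fact* is a predicate applied to a tuple of values. Write $z'$ for a successor of the configuration $z$. The program defines the following ground clauses:

- $z_0\leftarrow$, for the initial configuration $z_0$;
- $\varphi\leftarrow z$ and $z'\leftarrow z$, if $z$ asserts the fact $\varphi$;
- $z'\leftarrow z\wedge\varphi$, if $z$ assumes the fact $\varphi$;
- $\mathsf{err}\leftarrow z$, if $z$ asserts a false expression;
- $z'\leftarrow z$, for every other step. A false assumption has no step.

A *counterexample* is a finite derivation of $\mathsf{err}$. It lies *within* a set $\Sigma$ if all its configurations belong to $\Sigma$. The derivable facts form the *least interpretation* $\mathcal I^*$.

In [1], a program is safe if no assertion fails under some interpretation of the predicates. This is equivalent to having no counterexample. Indeed, by induction on derivations, any such interpretation contains $\mathcal I^*$ and makes every derivable configuration reachable. Conversely, runs under $\mathcal I^*$ visit only derivable configurations and pass all assertions over predicates.

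### 3.2 Local Encodings and Width

The *skeleton* of a program is obtained by erasing the expressions in its assignments, assumptions and assertions.

**Definition 3.1 (Local encoding).** A local encoding $E$ chooses ghost variables, predicates and heap-free ghost code as an arbitrary function of the skeleton. Ghost code replaces every heap statement, may replace `havoc` statements, and may be inserted before or after any statement. All other statements are kept, with addresses treated as integers.

Ghost code may read every variable. It assigns only to ghost variables and to the target of the statement it replaces, and its assertions are over uninterpreted predicates. It is otherwise unrestricted.

The encoding is *sound* if it maps unsafe programs to unsafe programs, and *complete* if it maps safe programs to safe programs.

The encodings $R$ and $\mathit{RW}$, including determinisation, are local. They remain local under caching, tagging, adding variables in scope, and removing predicate arguments [1]. The basic space invariants encoding [4] is local as well.

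**Definition 3.2 (Width).** Let $\mathcal P$ be a set of unsafe programs with a common skeleton. The width of $E$ on $\mathcal P$ is the least value of $\log|\Sigma|$ such that every $E(p)$ with $p\in\mathcal P$ has a counterexample within $\Sigma$.

Width does not charge for redundant copies of a value, or for prophecy values that no counterexample needs. Suppose the width exceeds an integer $S$. Then, however configurations are written in binary, there is a $p\in\mathcal P$ such that every counterexample of $E(p)$ contains a configuration of at least $S$ bits.

To bound the width of $R$, take a failing execution of the source program. For each accessed address $a$, consider the *faithful* run of the encoded program with `last_addr` $=a$. It follows the execution and returns the true object at every read. A fact assumed at the $n$-th read is asserted there by the faithful run for the address being read. By induction on $n$, the faithful runs together form a counterexample.

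## 4 The Lower Bound on Width

### 4.1 Constraint Programs

A *constraint system* $\Gamma$ has positions $[k]$, colours $[c]$, a set $C$ of two-element subsets of $[k]$, and a set $\Gamma_e\subseteq[c]^e$ of allowed colourings for each $e\in C$. As before, $q=2^w$ and $b=kw$.

A *term* is a partial function from $[k]$ to $[q]$, identified with its graph. A *test* is a term whose domain belongs to $C$. A table $\chi:[k]\times[q]\to[c]$ maps a term $u$ to the partial colouring $\chi(u):i\mapsto\chi(i,u(i))$. For $y\in[q]^k$ and a table $\chi$, define

$$G_y=\{\text{tests }u: u\subseteq y\},\qquad G_\chi=\{\text{tests }u:\chi(u)\in\Gamma_{\operatorname{dom}u}\}.$$

The programs $P_y=P[G_y]$ and $P_\chi=P[G_\chi]$ all have the same skeleton. Every $P_y$ is unsafe. If $\Gamma$ is unsatisfiable, every $P_\chi$ is safe.

The next notion describes winning strategies in the existential pebble game of Kolaitis and Vardi [9].

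**Definition 4.1 (Strategy).** A $d$-strategy is a non-empty set $\mathcal D$ of partial colourings, each with at most $d$ positions, such that:

1. every member satisfies the constraints contained in its domain;
2. every restriction of a member is a member;
3. every member with fewer than $d$ positions extends, within $\mathcal D$, to any further position.

For the rest of this section, fix a $d$-strategy $\mathcal D$ with $2\le d<k$. Put

$$\kappa=8kcb,\qquad N_d=\frac{q^{d+1}}{4(1+k\kappa)^{2d}},$$

so that $\log N_d=(d+1)w-O(d\log(kcw))$. We assume that words are long enough to satisfy

$$q\ge 8k\kappa. \tag{1}$$

### 4.2 Approximating Derivations

A *narrow system* has at most $3N_d$ atoms, one of which is $\mathsf{err}$. Its clauses have the forms

$$g\leftarrow,\qquad g\leftarrow g_1,\qquad g\leftarrow g_1\wedge g_2,$$

where $g$ and $g_1$ are atoms and $g_2$ is an atom or a test. At most $N_d$ clauses have two premises. An atom is *$G$-derivable* if it can be derived when the tests in $G$ are given.

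We analyse these systems by Razborov's approximation method [12, 13], with a closure rule based on spread families [14, 15, 16]. Since the clauses may be cyclic, we define the approximation as a least fixed point.

Let $F$ be a non-empty set of terms with a common domain. We call $F$ *spread over* $u$ if all its members contain $u$, and every term $u'\supseteq u$ is contained in at most $|F|\kappa^{|u|-|u'|}$ members.

For a test $u$, put $A_u=\{u\}$. For the atoms $g$, let $A_g$ be the least sets of terms closed under these rules:

- **(A1)** For a clause $g\leftarrow$, add the empty term to $A_g$.
- **(A2)** For a clause $g\leftarrow g_1$, add each member of $A_{g_1}$ to $A_g$.
- **(A3)** For a clause $g\leftarrow g_1\wedge g_2$ and $u_i\in A_{g_i}$, add $u_1\cup u_2$ to $A_g$ if it is a term of size at most $d$.
- **(A4)** If a subset of $A_g$ is spread over $u$, add $u$ to $A_g$.

All these terms have size at most $d$, and the sets $A_g$ depend on neither $y$ nor $\chi$. The following three lemmas hold for every narrow system and are proved in Appendix A.1.

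**Lemma 4.2 (Few minimal terms).** For every $I\subseteq[k]$, at most $\kappa^{|I|}$ inclusion-minimal members of $A_g$ have domain $I$.

**Lemma 4.3 (Single sequences).** If $\mathsf{err}$ is $G_y$-derivable for at least half of all $y$, then $\emptyset\in A_{\mathsf{err}}$.

**Lemma 4.4 (Random tables).** For all but a $2^{-b}$ fraction of the tables $\chi$, every atom $g$ having a term $u\in A_g$ with $\chi(u)\in\mathcal D$ is $G_\chi$-derivable.

### 4.3 The Bound

**Theorem 4.5 (Narrow encodings raise false alarms).** Let $\Gamma$ have a $d$-strategy with $2\le d<k$, and assume (1). Let $E$ be a local encoding, and let $\Sigma$ be a set of at most $N_d$ configurations.

(a) If $E(P_y)$ has a counterexample within $\Sigma$ for at least half of all $y$, then $E(P_\chi)$ is unsafe for all but a $2^{-b}$ fraction of the tables $\chi$.

(b) If $E$ is sound, then for all but a $2^{-b}$ fraction of the tables $\chi$, the program $E(P_\chi)$ is unsafe or has a derivable configuration outside $\Sigma$.

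*Proof.* We may assume that $\Sigma$ is non-empty. By locality, the clauses of $E(P[G])$ depend on $G$ only at the test statements. A configuration $z$ at such a statement determines a successor $z'$ and, if `x` and `x'` lie in $[q]$, a test $u$. The step exists exactly when $u\in G$. Writing this step as $z'\leftarrow z\wedge u$ gives one set of clauses for all $G$.

(a) Take as atoms the configurations in $\Sigma$, the facts they assert, and $\mathsf{err}$. Keep the clauses that involve only these atoms and tests. There are at most $2|\Sigma|+1$ atoms. Each configuration is the first premise of at most one clause with two premises, so the system is narrow.

By hypothesis and Lemma 4.3, $\emptyset\in A_{\mathsf{err}}$. The empty colouring belongs to $\mathcal D$. By Lemma 4.4, $\mathsf{err}$ is therefore $G_\chi$-derivable for all but a $2^{-b}$ fraction of the tables. Such a derivation is a counterexample of $E(P_\chi)$.

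(b) First replace by $\mathsf{err}$ every clause head that is a configuration outside $\Sigma$, and then restrict the clauses as in (a). The system is again narrow.

By soundness, each $E(P_y)$ has a counterexample. List its atoms in order of derivation, and stop at the first that is $\mathsf{err}$ or a configuration outside $\Sigma$. This gives a $G_y$-derivation of $\mathsf{err}$ in the new system. The two lemmas now give a $G_\chi$-derivation for all but a $2^{-b}$ fraction of the tables. In $E(P_\chi)$, it derives either $\mathsf{err}$ or a configuration outside $\Sigma$. ∎

**Corollary 4.6 (Determinisation is nearly optimal).** Fix $0<\varepsilon<1$. Let $k$ be sufficiently large, let $w=\lceil(9/\varepsilon)\log k\rceil$, and let $\Gamma$ require $k$ pairwise distinct colours out of $k-1$. The programs $P_y$ and $P_\chi$ then have size $b^{O(1)}$ and $O(\log b)$ bits of stack.

On $\{P_y\}$, every sound and complete local encoding has width greater than $(1-\varepsilon)b$. The encoding $R$ with determinisation has width at most $b+O(\log b)$.

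*Proof.* The claims on size and stack follow from $q=k^{O(1/\varepsilon)}$. The injective partial colourings form a $(k-1)$-strategy. For large $k$ we have $q\ge k^9\ge64k^4w$, which gives (1). Moreover,

$$b-\log N_{k-1}\le 2k\log(9k^4w)\le 9k\log k\le\varepsilon b .$$

All $P_\chi$ are safe, so the lower bound follows from Theorem 4.5(a).

For the upper bound, choose for each $y$ one seed of $O(b)$ bits that produces it. Each of the $k$ faithful runs on this seed has $b^{O(1)}$ steps. Over all $y$, these runs contain at most $2^bb^{O(1)}$ configurations. ∎

The source programs never compute a number larger than $b^{O(1)}$. Nevertheless, a sound and complete local encoding with boundedly many integer variables and polynomially many locations must use integers of magnitude $2^{\Omega(b)}$. So the large seed of [1] cannot be replaced by boundedly many polynomially bounded counters, hashes or prophecy variables.

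## 5 The Lower Bound on Heap Invariants

In a deterministic program, the input is already part of every configuration. One may still hope to keep it, or the read counter, out of the predicates. We now show that this also fails, unless the width is comparable to the size of the heap.

### 5.1 The Programs

```
1  havoc(in); assume(e1); head := null;
2  for j := 1 to K { x := e2; head := alloc(Node(x, head)) }
3  for j := K downto 1 {
     n := read(head); assume(e3); assert(e4); head := n.next }
4  assert(e5)
```
*Listing 2. A program that stores $K$ bits and reads them back.*

Let $Y=\{0,\dots,2^b-1\}$. For $H:Y\to\{0,1\}^K$, $y\in Y$ and $v\in\{0,1\}^K$, we fill in the expressions as follows.

| | `e1` | `e2` | `e3` | `e4` | `e5` |
|---|---|---|---|---|---|
| $Q_H$ | $0\le\mathit{in}<2^b$ | $H(\mathit{in})_j$ | $1$ | $n.\mathit{data}=H(\mathit{in})_j$ | $1$ |
| $Q_{y,v}$ | $\mathit{in}=y$ | $v_j$ | $n.\mathit{data}=v_j$ | $1$ | $0$ |

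Every $Q_H$ is safe and every $Q_{y,v}$ is unsafe. They are deterministic once `in` is chosen, so $R$ applies directly.

A configuration of a faithful run consists of `in` and boundedly many numbers of magnitude $O(K)$. Hence $R$ has width at most $b+O(\log K)$ on $\{Q_{y,v}\}$. Its least interpretation for $Q_H$ has $2^bK$ facts, one for each input and read.

To keep $Q_H$ small, we use tabulation hashing. For an even integer $t$, let $p_1,\dots,p_{bt}$ be the first $bt$ primes. Choose tables $T_i:\mathbb Z/p_i\to\{0,1\}^K$ uniformly and independently, and put

$$H(y)=\bigoplus_{i=1}^{bt}T_i(y\bmod p_i). \tag{2}$$

Then $H(\mathit{in})_j$ is an expression with $K(bt)^{O(1)}$ operations.

**Lemma 5.1 (Independence).** The values $H(y)$ for $y\in Y$ are uniform and $t$-wise independent.

*Proof.* We use the private-entry argument familiar from [21]. Take at most $t$ distinct inputs, and let $y$ be one of them. The product of the differences between $y$ and the others is non-zero and has magnitude below $2^{bt}$. Some $p_i$ therefore does not divide it. The entry $T_i(y\bmod p_i)$ contributes to $H(y)$ and to none of the other values. Hence $H(y)$ is uniform conditional on those values. ∎

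### 5.2 Splicing Counterexamples

Let $E$ be local. Suppose that each $E(Q_{y,v})$ has a counterexample within $\Sigma$, and fix one. It ends at line 4, since no other assertion can fail. Following configuration premises backwards from $\mathsf{err}$ gives its *main run*.

Let $z(y,v)\in\Sigma$ be the configuration in which the main run first enters line 3. Let $L(y,v)$ be the set of facts that it assumes from then on.

**Lemma 5.2 (Splicing).** Suppose that $E(Q_H)$ is safe, with least interpretation $\mathcal I^*$. Then for all $y$ and $v$:

(a) $L(y,H(y))\subseteq\mathcal I^*$;

(b) if $z(y,v)=z(y,H(y))$ and $L(y,v)\subseteq\mathcal I^*$, then $v=H(y)$.

*Proof.* Consider the derivable configurations of $E(Q_{y,v})$. Those after `assume(e1)` have $\mathit{in}=y$, and those at `assert(e4)` have $n.\mathit{data}=v_j$. This is because ghost code cannot change the variables concerned after the respective assumption.

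For $v=H(y)$, every step from such a configuration is therefore also a step of $E(Q_H)$. By induction, all configurations and facts derivable in $E(Q_{y,H(y)})$ are derivable in $E(Q_H)$. This proves (a), and shows that $z(y,H(y))$ is derivable in $E(Q_H)$.

For (b), start from that configuration and follow the rest of the main run for $(y,v)$. All facts that it assumes belong to $\mathcal I^*$. If $v\ne H(y)$, it remains a run of $E(Q_H)$ until the first iteration with $v_j\ne H(y)_j$. There `assert(e4)` fails, contradicting safety. ∎

We also need the tail bound of Bellare and Rompel [22]. Let $t\ge4$ be even, and let $X$ be a sum of $t$-wise independent variables in $[0,1]$, with mean $\mu$. Then for every $a>0$,

$$\Pr[|X-\mu|\ge a]\le 8\left(\frac{t\mu+t^2}{a^2}\right)^{t/2}. \tag{3}$$

**Theorem 5.3 (The invariant $R$ is nearly smallest).** Let $E$ be a local encoding of width at most $S$ on $\{Q_{y,v}\}$, where $S$ is an integer with $6\le S\le K/4$. Draw $H$ from (2) with $t=2S$. With probability at least $3/4$, either $E(Q_H)$ is unsafe, or its least interpretation contains at least

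$$\frac{2^bK}{256\,S^2}$$

facts.

*Proof.* Choose $\Sigma$ with $|\Sigma|\le2^S$ as in Definition 3.2, and fix $z$ and $L$ before drawing $H$. Let $\Phi$ be the set of facts asserted by configurations in $\Sigma$. Then $|\Phi|\le2^S$, and each $L(y,v)$ is a subset of $\Phi$.

*Heavy and light facts.* For $\varphi\in\Phi$, let $X_\varphi$ be the number of inputs $y$ with $\varphi\in L(y,H(y))$. By Lemma 5.1, this is a sum of $t$-wise independent indicators. Put $\theta=8t=16S$. Call $\varphi$ *heavy* if $\mathbb E X_\varphi\ge\theta$, and *light* otherwise.

Apply (3) with $a=\max(\mathbb E X_\varphi,\theta)$. The fraction in (3) is at most $9/64<1/4$, so the probability is at most $8\cdot2^{-2S}$. By a union bound, the following holds except with probability $8\cdot2^{-S}\le1/8$:

> (∗) Every heavy fact has $X_\varphi>0$, and every light fact has $X_\varphi<2\theta$.

*Cheap pairs.* Let $\Lambda(y,v)$ be the set of light facts in $L(y,v)$. Call $(y,v)$ *identified* if no $v'\ne v$ satisfies both $z(y,v')=z(y,v)$ and $\Lambda(y,v')=\Lambda(y,v)$. Put

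$$m=\left\lfloor\frac{K-4}{S}\right\rfloor-1\ \ge\ \frac KS-3\ \ge\ \frac K{4S}.$$

Call $(y,v)$ *cheap* if it is identified and $|\Lambda(y,v)|<m$. For fixed $y$, different cheap pairs have different values of $(z,\Lambda)$. Their number is thus at most

$$2^S\sum_{i<m}2^{Si}\le2^{S(m+1)}\le2^{K-4}.$$

So $(y,H(y))$ is cheap with probability at most $1/16$. By Markov's inequality, the following holds except with probability $1/8$:

> (∗∗) The pair $(y,H(y))$ is cheap for at most half of the inputs $y$.

*Counting.* Suppose that (∗) and (∗∗) hold and that $E(Q_H)$ is safe. By (∗) and Lemma 5.2(a), $\mathcal I^*$ contains all heavy facts.

If $(y,v)$ has the same $z$ and $\Lambda$ as $(y,H(y))$, it follows that $L(y,v)\subseteq\mathcal I^*$. Lemma 5.2(b) then gives $v=H(y)$. Thus every pair $(y,H(y))$ is identified.

By (∗∗), at least $2^{b-1}$ inputs each contribute $m$ or more light facts to $\mathcal I^*$. By (∗), each light fact is contributed by fewer than $2\theta$ inputs. Therefore

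$$|\mathcal I^*|\ge\frac{2^{b-1}m}{2\theta}\ge\frac{2^bK}{256\,S^2}.\qquad∎$$

For a complete encoding as in the theorem, some fact must therefore take at least $b+\log K-2\log S-9$ bits to write down. The first two terms are the lengths of $\mathit{in}$ and $\mathit{cnt}$. Some restriction on $S$ is necessary, because an encoding that keeps the whole heap in ghost variables needs no predicates.

## 6 Approximations

Esen, Rümmer and Weber propose removing predicate arguments to trade completeness for solver performance. Theorem 4.5 limits the precision that any such trade can retain at a given width. We now give an encoding that nearly meets this limit.

The encoding $R_{d,\rho}$ leaves `havoc` unchanged and has no argument $\mathit{in}$. It guesses $d$ addresses $\bar a=(a_1,\dots,a_d)$, in the manner of the distinguished cells of [3, 5]. It keeps their contents in $\bar v=(v_1,\dots,v_d)$, treating each pair $(a_i,v_i)$ as $R$ treats `last_addr` and `last`. The statement `n := read(p)` becomes

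```
cnt := cnt + 1;
if p = a_i for some i then { assert(R(cnt, v_i)); n := v_i }
                      else { havoc(n); assume(R(cnt, n)) }
```

Before each source assertion, it runs $\rho$ rounds of local consistency checking. Here $\bar v_{-i}$ is $\bar v$ without its $i$-th component, and $J$ is a new predicate.

> **for** $r:=1$ **to** $\rho$, **for** $i:=1$ **to** $d$:
>
> $\quad$ **assert** $J(r,i,\bar a,\bar v_{-i})$;
>
> $\quad$ **for** $a':=1$ **to** `cnt_alloc`: **assume** $J(r,i,\bar a[i\mapsto a'],\bar v_{-i})$.

The next lemma is proved in Appendix A.2.

**Lemma 6.1 (Correctness of $R_{d,\rho}$).** Let $2\le d\le k$ and $\rho=(kc)^d+1$. The encoding $R_{d,\rho}$ is sound, and its width on $\{P_y\}$ is at most $dw+O(w+d\log(kc))$. If $\Gamma$ has no $d$-strategy, then $R_{d,\rho}(P_\chi)$ is safe for every $\chi$.

For an unsatisfiable $\Gamma$, the *pebble number* $\pi$ is the least $d\ge2$ for which there is no $d$-strategy. A $k$-strategy would contain a solution, so $\pi\le k$.

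**Theorem 6.2 (Width and pebble number).** Let $\Gamma$ be unsatisfiable with pebble number $\pi\ge3$, and assume (1). Consider the sound local encodings $E$ for which $E(P_\chi)$ is safe for at least half of the tables $\chi$. Their least width $S^*$ on $\{P_y\}$ satisfies

$$\pi w-O(\pi\log(kcw))\ \le\ S^*\ \le\ \pi w+O(w+\pi\log(kc)),$$

with absolute constants.

*Proof.* For the lower bound, apply Theorem 4.5(a) with $d=\pi-1$. For the upper bound, apply Lemma 6.1 with $d=\pi$. ∎

When both $\pi$ and $w/\log(kcw)$ tend to infinity, $S^*=(1+o(1))\pi w$. On these programs, hashing or other arithmetic in ghost code therefore saves no constant fraction of the width over tracking $\pi$ cells.

## 7 Related Work

**Invariant-based encodings.** The closest work is [1], which supplies the complete encoding that our lower bounds match. It contains no lower bounds. Earlier encodings use a fixed number of quantified or distinguished cells [2, 3, 5], or one invariant for all objects [4]. Mann et al. [6] study the expressiveness of their procedure for adding history and prophecy variables. Hoenicke, Majumdar and Podelski [7] study a hierarchy of thread-modular proof rules. These works concern particular constructions. We know of no earlier quantitative lower bound for heap encodings with arbitrary ghost code.

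**Memory checking.** Blum et al. [8] check a sequence of memory operations with a short random fingerprint that the memory cannot see. A Horn clause encoding must exclude every spurious run, including runs that exploit the chosen fingerprint. Theorem 4.5 applies to each fixed choice of it.

**Datalog and monotone circuits.** Monotone circuit lower bounds were used to limit Datalog by Afrati, Cosmadakis and Yannakakis [10] and by Feder and Vardi [11]. Our pigeonhole tables are a partite form of the clique and colouring instances of [12, 13].

Lemmas 4.2–4.4 amount to a lifting theorem. Garg et al. [17] lifted resolution width to monotone circuit size, de Rezende et al. [18] made the lifting tight, and de Rezende and Vinyals [19] extended it to larger alphabets. It is also known that the approximation method reaches cyclic circuits; see Cavalar and Oliveira [20], who build on Nakayama and Maruoka.

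We claim no new circuit lower bound. We give a direct proof because the usual unrolling of cyclic clauses squares their number, which would halve the bound on width. Our contribution is the set of lower and upper bounds for heap encodings.

## 8 Conclusion

Among local encodings, time-indexed heap invariants are close to optimal in two worst-case senses. A sound and complete encoding must keep almost as many bits as the program has chosen. If its width is well below the size of the heap, its predicates must also hold almost one tuple for each input and read, up to a factor quadratic in the width. On constraint programs with long words and large pebble number, tracking a fixed number of cells is a nearly optimal way to give up completeness.

A substantially smaller complete encoding would thus have to abandon locality, for instance by analysing the program's expressions. One question left open is whether the bound of Section 5 also holds for programs with a logarithmic stack that read each input bit only once.

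## A Appendix

### A.1 Proofs for Section 4

**Proof of Lemma 4.2.** Suppose that more than $\kappa^{|I|}$ minimal members have domain $I$. Let $n(u)$ be the number of them that contain $u$, and choose $u$ to maximise $n(u)\kappa^{|u|}$. Comparison with the empty term gives

$$n(u)>\kappa^{|I|-|u|}\ge1 .$$

Thus $u$ is properly contained in each of these $n(u)$ members. By the choice of $u$, they are spread over $u$. Rule (A4) puts $u$ into $A_g$, contradicting their minimality. ∎

**Proof of Lemma 4.3.** By Lemma 4.2, each $A_g$ has at most $\sum_{i\le d}(k\kappa)^i\le(1+k\kappa)^d$ minimal members. The same bound holds for tests.

Call $y$ *lost* if, for some clause $g\leftarrow g_1\wedge g_2$, it contains minimal terms $u_1\in A_{g_1}$ and $u_2\in A_{g_2}$ with $|u_1\cup u_2|>d$. A uniform $y$ is lost with probability at most

$$N_d\,(1+k\kappa)^{2d}\,q^{-(d+1)}=\tfrac14 .$$

If $y$ is not lost, then it contains a member of $A_g$ for every $G_y$-derivable atom $g$. This follows by induction on derivations. Each test in $G_y$ is contained in $y$, and (A1) and (A2) handle clauses with fewer than two premises. For a clause with two premises, choose minimal terms $u_1,u_2\subseteq y$ from the sets of the premises. Their union is a term of size at most $d$, so (A3) applies.

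Now suppose that $\emptyset\notin A_{\mathsf{err}}$. By Lemma 4.2 and (1), a uniform $y$ contains a member of $A_{\mathsf{err}}$ with probability at most

$$\sum_{\emptyset\ne I\subseteq[k]}(\kappa/q)^{|I|}\le\Bigl(1+\frac1{8k}\Bigr)^k-1<\tfrac14 .$$

Then $\mathsf{err}$ is $G_y$-derivable for fewer than half of all $y$, contrary to the hypothesis. ∎

For Lemma 4.4 we need a weak form of the spread lemma [14, 15], which has a short proof.

**Lemma A.1.** Let $F$ be spread over $u$, with common domain $I$. Let $W$ contain each point of $(I\setminus\operatorname{dom}u)\times[q]$ independently with probability $1/c$. With probability at least $1-2^{-4b}$, some $f\in F$ satisfies $f\setminus u\subseteq W$.

*Proof.* First include each point with probability $\lambda=1/(4bc)$, so that $\kappa\lambda=2k$. Let $X$ be the number of $f\in F$ for which all points of $f\setminus u$ are included. For independent uniform $f,f'\in F$,

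$$\frac{\mathbb E X^2}{(\mathbb E X)^2}=\mathbb E_{f,f'}\,\lambda^{-|(f\cap f')\setminus u|}\le\mathbb E_f\sum_{u\subseteq u'\subseteq f}\Pr_{f'}[u'\subseteq f']\,\lambda^{|u|-|u'|}\le\Bigl(1+\frac1{\kappa\lambda}\Bigr)^k<2 .$$

By Cauchy–Schwarz, $\Pr[X>0]>1/2$. The union of $4b$ independent samples therefore succeeds with probability at least $1-2^{-4b}$. It contains each point independently with probability at most $1/c$, so $W$ succeeds at least as often. ∎

**Proof of Lemma 4.4.** Construct the sets $A_g$ by adding one pair $(g,u)$ at a time, and record the rule instance used for each pair. There are at most $3N_d(q+1)^k\le2^{3b}$ pairs, since $d<k$.

Consider a pair added by (A4) from a family $F$ with domain $I$. Call $\chi$ *bad* for this pair if $\chi(u)\in\mathcal D$, but $\chi(f)\notin\mathcal D$ for all $f\in F$.

Condition on $\chi(u)=\tau\in\mathcal D$. Since $|I|\le d$, we can fix an extension $\sigma\in\mathcal D$ of $\tau$ with domain $I$. The set

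$$W=\{(i,x): i\in I\setminus\operatorname{dom}u,\ \chi(i,x)=\sigma(i)\}$$

is distributed as in Lemma A.1, and $f\setminus u\subseteq W$ implies $\chi(f)=\sigma$. So $\chi$ is bad for this pair with probability at most $2^{-4b}$. It is bad for some pair with probability at most $2^{-b}$.

Fix a table $\chi$ that is bad for no pair. We show by induction on the order of addition that $\chi(u)\in\mathcal D$ makes $g$ $G_\chi$-derivable.

- For (A1) and (A2), apply the clause, using the induction hypothesis in the second case.
- For (A3), both $\chi(u_1)$ and $\chi(u_2)$ belong to $\mathcal D$ by closure under restriction. Each premise that is an atom is derivable by induction. If $g_2$ is a test, it equals $u_2$, and it lies in $G_\chi$ because $\chi(u_2)$ satisfies its constraint. The clause then derives $g$.
- For (A4), some earlier pair $(g,f)$ has $\chi(f)\in\mathcal D$, because $\chi$ is not bad. The induction hypothesis applies to that pair. ∎

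### A.2 Proof of Lemma 6.1

*Soundness.* Take a failing execution of a source program. For each $\bar a$, consider the faithful run in which every $v_i$ holds the true content of $a_i$.

An $R$-fact assumed at a read of $p$ is asserted at that read by a faithful run with $a_1=p$. A $J$-fact assumed at step $(r,i)$ is asserted by the faithful run for $\bar a[i\mapsto a']$, before that run makes its own assumptions at this step. By induction along the execution and these steps, all faithful runs are derivable. Hence so is $\mathsf{err}$.

*Width.* For $P_y$, the faithful runs with $\bar a\in[k]^d$ suffice. Their configurations hold $d+O(1)$ data words, $O(d)$ addresses, a location, and boundedly many counters of magnitude at most $\rho+k^{O(1)}$. This amounts to $dw+O(w+d\log(kc))$ bits.

*Precision.* Suppose that $R_{d,\rho}(P_\chi)$ is unsafe. We construct a $d$-strategy. All runs below are runs under $\mathcal I^*$.

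Every run allocates node $i$ at address $i$, with successor $i-1$. By induction on $n$, the $n$-th read accesses the same address in all runs, and every fact $R(n,o)\in\mathcal I^*$ has the correct successor field. So `get(i)` ends at address $i$. If $i$ occurs in $\bar a$, it returns the word that the same run stored there.

Consider a run with $\bar a\in[k]^d$ that passes all tests. The map $a_i\mapsto\chi(a_i,v_i.\mathit{data})$ is then a partial colouring that satisfies the constraints contained in its domain. Call the pair of $\bar a$ and this colouring the *type* of the run. Let $U_r$ be the set of types of such runs that complete $r$ rounds. Then $U_0\supseteq U_1\supseteq\cdots$ and $|U_0|\le(kc)^d$.

A run that passes step $(r,i)$ has a *partner* for every $a'\in[k]$, namely a run that asserts the corresponding $J$-fact. The partner reaches step $(r,i)$, has $a_i=a'$, and has the same pairs $(a_j,v_j)$ for $j\ne i$.

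Since the program is unsafe, some run completes all $\rho$ rounds. Take partners with $a'=1$ successively at the steps $(\rho,d),\dots,(\rho,1)$. The last partner has $\bar a=(1,\dots,1)$ and completes $\rho-1$ rounds, so $U_{\rho-1}\ne\emptyset$. As $\rho-1=(kc)^d$, there is an $r$ with $U_{r-1}=U_r\ne\emptyset$.

Let $\mathcal D$ consist of all restrictions of the colourings in $U_r$. It satisfies the first two conditions of Definition 4.1. For the third, let $\tau\in\mathcal D$ have fewer than $d$ positions, and let $a'\in[k]$. Choose a run that completes $r$ rounds and whose colouring extends $\tau$. For some index $i$, the addresses $a_j$ with $j\ne i$ still cover the domain of $\tau$. The partner for $a'$ at step $(r,i)$ has its type in $U_{r-1}=U_r$, and its colouring extends $\tau$ to $a'$. Thus $\mathcal D$ is a $d$-strategy. ∎
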